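\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\prr}{\mathbf{P}}
\DeclareMathOperator{\exx}{\mathbf{E}}
\DeclareMathOperator{\var}{var}
\newcommand{\algo}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\qhat}{\widehat{q}}

\begin{document}

\title{\textbf{Pinning down the coverage lost to cross-validation\\in conformal performance prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cross-validation quantiles as prediction bounds for the loss that an arbitrary learning algorithm will incur after training on $m$ fresh points. When $n \gg m$ points are available, we determine the worst-case loss of coverage up to an additive $O(m/n)$, as a function of the number of splits. For exhaustive cross-validation at level $1-\alpha$ on iid data, it is asymptotic to $\frac{1-\alpha}{2}\,\frac{m}{n}\,\frac{\log(n/m)}{\log\log(n/m)}$, and for exchangeable data it is twice as large. This is far below the $\sqrt{m/n}$ given by concentration, yet no conformal correction of order $m/n$ can repair it. We also give explicit finite-sample guarantees. The main tool is a Poisson-type moment inequality for U-statistics of arbitrary order under random deletion of data.
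\end{abstract}

\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

A learning algorithm is often evaluated by one party and then trained by another, on data the first party never sees. The second party needs a forecast that accounts for the new training set as well as the new test point. Holland \cite{holland} showed that conformal prediction \cite{vgs} can supply one, with no assumption beyond exchangeability. His \emph{conformal performance prediction} (CPP) method for algorithms cuts the $n$ available points into disjoint blocks, each with $m$ training points and one test point, and reports quantiles of the resulting losses.

Disjointness is what makes this method valid, and it is also its weakness: the entire sample yields only about $n/m$ losses. In practice one would rather draw many random train/test splits from the same sample. Holland closes by observing that coverage erodes under such naive cross-validation, and by asking for data-efficient methods with coverage guarantees. That leaves open the question
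\begin{center}
\textit{``I cross-validated my algorithm. How far can I trust the quantiles\\when someone else retrains it?''}
\end{center}
In this work, we answer it for arbitrary algorithms.

\paragraph{The size of the erosion}

Let $\rho \approx m/n$ be the fraction of the data used by one run, let $B \le \infty$ be the number of splits, and let $\alpha$ be the nominal miscoverage. Existing tools bound the true miscoverage by roughly $2(\alpha+\rho)$, through averaging of p-values \cite{rusch,vw}, or by $\alpha+O(\sqrt{\rho})$, through concentration of U-statistics \cite{hoeffding63,rs}. Errors of order $\rho$ are known when the losses come from disjoint groups \cite{lbw} or sliding windows \cite{bp}. We show that none of these describes cross-validation. For large $m$, the worst-case erosion is
\begin{align}\label{eqn:headline}
(1+o(1))\,\frac{1-\alpha}{2}\cdot\frac{m}{n}\cdot\frac{\log B_{\ast}}{\log\log B_{\ast}},
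\qquad
B_{\ast} = \begin{cases} \min\{B,\,n/m\}, & \text{iid data},\\ \min\{B,\,(n/m)^{2}\}, & \text{exchangeable data},\end{cases}
\end{align}
as $B_{\ast} \to \infty$. Our main result, Theorem \ref{thm:main}, is more precise. It identifies the erosion, up to an additive $O(\rho)$, with $(1-\alpha)\rho$ times a quantile of a Poisson distribution. It has three consequences.
\begin{enumerate}
\item \textbf{Cross-validation is nearly conformal.} Up to a logarithm, its coverage error is the square of what concentration suggests. No stability, symmetry or smoothness is needed.
\item \textbf{The logarithm is real.} Shifting the level by a fixed multiple of $m/n$, as conformal methods do, cannot make cross-validation valid.
\item \textbf{More splits make the worst case worse, up to a limit.} The limit depends on the data model. Exhaustive cross-validation can lose twice as much coverage on exchangeable data as on iid data, whereas the usual conformal guarantees do not distinguish the two.
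\end{enumerate}

\paragraph{Paper outline}

Section \ref{sec:bg} sets up the procedure, expresses its coverage through ranks, and reviews earlier bounds. Section \ref{sec:cv} states the moment inequality, the finite-sample guarantees and the main theorem. Section \ref{sec:examples} evaluates a guarantee numerically and describes a worst-case learner, and section \ref{sec:future} lists open problems. The proofs of the results in section \ref{sec:cv} are in appendix \ref{sec:proofs}.

\section{Background on resampled quantiles}\label{sec:bg}

\paragraph{General notation}

Write $[N]=\{1,\ldots,N\}$. We observe $Z_{1},\ldots,Z_{n}$, and the training size is $m<n$. Throughout,
\begin{align*}
k = m+1, \qquad N = n+k, \qquad \rho = \frac{m+1}{n-m}, \qquad \beta = 1-\alpha, \qquad \lambda = \log(1/\beta),
\end{align*}
where $0<\alpha<1$. A \emph{run} of the algorithm $\algo$ on an ordered $k$-tuple trains $\algo$ on the first $m$ entries, using an independent random seed, and records a real-valued loss at the last entry. Our target is the loss $L_{0}$ of a run on the unobserved points $Z_{n+1},\ldots,Z_{N}$. When we call the data iid or exchangeable, we refer to all $N$ points.

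\paragraph{Cross-validated CPP}

Let $L_{1},L_{2},\ldots$ be the losses of runs on independent, uniformly random ordered $k$-tuples of observed points with distinct indices. Put
\begin{align*}
G_{n}(t) = \prr\{L_{1}>t \mid Z_{1},\ldots,Z_{n}\}.
\end{align*}
Algorithm \ref{algo:cv} turns these losses into an upper prediction bound $\qhat$. Finite $B$ is Monte Carlo cross-validation. The case $B=\infty$ is exhaustive leave-$(n-m)$-out cross-validation with all held-out losses pooled. If $L_{0},\ldots,L_{B}$ were exchangeable and distinct, the miscoverage would be exactly
\begin{align*}
\alpha_{B} = \frac{\lfloor \alpha(B+1) \rfloor}{B+1} \le \alpha.
\end{align*}
We set $\alpha_{\infty}=\alpha$ and call $\prr\{L_{0}>\qhat\}-\alpha_{B}$ the \emph{erosion}.

\begin{algorithm}[t]
\caption{Cross-validated CPP.}\label{algo:cv}
\begin{algorithmic}
\State \textbf{inputs:} algorithm $\algo$, data $Z_{1},\ldots,Z_{n}$, training size $m$, level $\alpha$, number of splits $B$.
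\If{$B<\infty$}
\State Compute $L_{1},\ldots,L_{B}$ and set $j = \lfloor \alpha(B+1) \rfloor$.
\State \textbf{return:} $\qhat =$ the $j$th-largest of these losses, or $\qhat=\infty$ if $j=0$.
\Else
\State \textbf{return:} $\qhat = \inf\{t: G_{n}(t) \le \alpha\}$.
\EndIf
\end{algorithmic}
\end{algorithm}

The appeal of this procedure is its low variability. The function $G_{n}$ is the average of the disjoint-block estimate over all ways of forming the blocks, so its variance is never larger. For iid data and a loss that depends only on the test point, the variance falls from order $m/n$ to order $1/n$.

\paragraph{Ties}

Call the losses \emph{diffuse} if the loss of a run on any fixed tuple has a continuous distribution over the seed. Upper bounds on miscoverage need only be proved in this case. Indeed, adding independent $\mathrm{Uniform}[0,\epsilon]$ noise to each loss makes it diffuse, does not decrease $L_{0}$, and increases $\qhat$ by at most $\epsilon$. The perturbed miscoverage is thus at least $\prr\{L_{0}>\qhat+\epsilon\}$, and we may let $\epsilon \downarrow 0$.

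\paragraph{Observed and pooled ranks}

Suppose the data are exchangeable and the losses are diffuse. Relabel the $N$ points by an independent uniform permutation, and let $\FF$ be the $\sigma$-field generated by the relabeled sample. Given $\FF$, the fresh points occupy a uniformly random $k$-subset $S \subset [N]$, in uniformly random order. Define $G_{N}$ like $G_{n}$, but with tuples drawn from all $N$ points. It is continuous and $\FF$-measurable. The \emph{observed rank} and the \emph{pooled rank} of the fresh loss are
\begin{align*}
U = G_{n}(L_{0}), \qquad V = G_{N}(L_{0}).
\end{align*}
Since $G_{N}$ is the survival function of $L_{0}$ given $\FF$, the pooled rank is exactly uniform.

To compare the two ranks, for a function $g$ on the $k$-subsets of $[N]$ let
\begin{align*}
Kg(S) = \binom{n}{k}^{-1} \sum_{T:\,T \cap S = \emptyset} g(T).
\end{align*}
This symmetric operator is the random walk on the Kneser graph. For $0<v<1$, choose $t_{v}$ with $G_{N}(t_{v})=v$. Let $f_{v}(T)$ be the probability that a run on the points labeled by $T$, taken in random order, has loss above $t_{v}$. This does not depend on the choice of $t_{v}$, is non-decreasing in $v$, and has mean $v$ over $T$. Set $f_{0}=0$, $f_{1}=1$, and
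\begin{align*}
D(v) = v - Kf_{v}(S).
\end{align*}
Then $D(G_{N}(t))=G_{N}(t)-G_{n}(t)$ for every $t$.

Finally, put $A=G_{n}(\qhat)$. For $B=\infty$ we have $A=\alpha$. For finite $B$, given the data, the relabeling and $L_{0}$, the variables $G_{n}(L_{i})$ are iid uniform and $A$ is their $j$th-smallest value. This device goes back at least to Hall \cite{hall}; see also \cite{pk}. We collect these facts.

\begin{lem}[Rank lemma]\label{lem:rank}
Let the data be exchangeable, the losses diffuse, and $\alpha_{B}>0$. Then $V$ is uniform on $[0,1]$ given $\FF$, the map $v \mapsto v-D(v)$ is non-decreasing, $U=V-D(V)$, and
\begin{align*}
\{U<A\} \subset \{L_{0}>\qhat\} \subset \{U \le A\}.
\end{align*}
The variable $A$ has mean $\alpha_{B}$ and is independent of the data, the relabeling and $L_{0}$. For finite $B$ its law is $\mathrm{Beta}(j,B+1-j)$.
\end{lem}

\paragraph{What existing arguments give}

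With $b=\lfloor n/k \rfloor$, the quantity $(1+bU)/(1+b)$ is the average of the disjoint-block conformal p-values. Twice such an average is a valid p-value \cite{rusch,vw}, which gives miscoverage at most $2\alpha+2/(b+1)$. Dunn et al.\ \cite{dwr} justify repeated subsampling in this way. Alternatively, for iid data $G_{n}$ is uniformly within order $\sqrt{\rho}$ of its mean \cite{rs}, and Paul and Kuchibhotla \cite{pk} convert bounds of this kind into coverage bounds for any $B$. This route cannot beat $\sqrt{\rho}$, because $G_{n}$ can really fluctuate that much.

Faster rates have relied on limited overlap. Lee et al.\ \cite{lbw} show that pooling $b$ disjoint groups costs at most $\beta/(b+1)$. Barber and Pananjady \cite{bp} obtain a cost of order $m/n$ for scores with memory $m$, by deleting the few scores that overlap a given window. That is not possible here: when $k^{2} \gg n$, a given $k$-set meets almost every other one. Luo and Barber \cite{lb} study a different target, the mean risk of an algorithm, and show that black-box tests for it have limited power unless $n/m$ is large.

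\section{Coverage of cross-validated performance prediction}\label{sec:cv}

\subsection{Warm-up: deleting a random block}

By Lemma \ref{lem:rank}, coverage depends on how much a U-statistic of order $k$ moves when $k$ random points are deleted. It turns out to move by no more than about $\rho$ times a Poisson variable, whatever the kernel.

\begin{thm}[Deletion inequality]\label{thm:deletion}
Let $g$ map the $k$-subsets of $[N]$ to $[0,1]$, with mean $\mu>0$, and let $S$ be a uniformly random $k$-subset. For every $q>0$,
\begin{align}\label{eqn:moment}
\exx\left( \frac{Kg(S)}{\mu} \right)^{q} \le \exp\left( e^{\rho q} \log\frac{1}{\mu} \right).
\end{align}
Consequently, for every $x>0$,
\begin{align}\label{eqn:tail_mult}
\prr\{Kg(S) \ge \mu e^{\rho x}\} \le \left( \frac{e\log(1/\mu)}{x} \right)^{x},
\end{align}
and if $\nu = \mu+\rho x \le 1$, then
\begin{align}\label{eqn:tail_add}
\prr\{Kg(S) \ge \mu+\rho x\} \le \left( \frac{e\nu\log(1/\nu)}{x}+e\rho \right)^{x} \le \left( \frac{1}{x}+e\rho \right)^{x}.
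\end{align}
\end{thm}

\begin{rmk}[Related inequalities]
The spectrum of the Kneser graph \cite{lovasz} gives $\var Kg \le \rho^{2}\var g$. This would only lead to an erosion bound of order $\rho^{2/3}$. Frankl and Kupavskii \cite{fk} combine the spectrum with a martingale to study random matchings, and Blanc \cite{blanc} bounds the average KL effect of deletions on a subsampling query. We also use a martingale, and control each step by a Shearer-type entropy bound, a simple case of entropic independence \cite{anari}. Using entropy in place of variance is what yields the exact Poisson parameter $\log(1/\mu)$.\hfill$\blacksquare$
\end{rmk}

\subsection{Finite-sample guarantees}

Define
\begin{align*}
\varepsilon(\rho) = \inf_{x>0}\left\{ \rho x + \left( \frac{1}{x}+e\rho \right)^{x} \right\}.
\end{align*}
As $\rho \to 0$, this is at most $(1+o(1))\,\rho\log(1/\rho)/\log\log(1/\rho)$.

\begin{thm}[Cross-validated CPP: validity and calibration]\label{thm:finite}
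Let the data be exchangeable. For every algorithm, loss, level $\alpha$ and $B \le \infty$,
\begin{align*}
\prr\{L_{0}>\qhat\} \le \alpha_{B}+\varepsilon(\rho).
\end{align*}
For diffuse losses, also $\prr\{L_{0}>\qhat\} \ge \alpha_{B}-\varepsilon(\rho)$. When $B=\infty$, for every loss and every $x>0$,
\begin{align}\label{eqn:level}
\prr\{L_{0} \le \qhat\} \ge \beta e^{-\rho x} - \left( \frac{e\lambda}{x}+e\rho \right)^{x}.
\end{align}
\end{thm}

An additive bound says little when $\alpha$ is comparable to $\rho$, which is the regime where the disjoint-block method first returns a finite bound. The next result removes the factor of two there as well.

\begin{cor}[No factor of two]\label{cor:two}
There is an absolute constant $C$ such that, for exchangeable data, $\rho \le 1/2$, and every algorithm, loss, $\alpha$ and $B$,
\begin{align*}
\prr\{L_{0}>\qhat\} \le \left( 1+\frac{C}{\sqrt{\log(1/\rho)}} \right)(\alpha+\rho).
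\end{align*}
\end{cor}

The term $\rho$ is needed. If the loss is the largest of $k$ continuous iid observations, then $L_{0}$ exceeds every cross-validated loss with probability $k/N$.

\subsection{The worst case}

Let $\Delta_{\mathrm{iid}}$ be the supremum of the erosion over all algorithms, losses and iid data, with $n,m,B,\alpha$ fixed. Let $\Delta_{\mathrm{ex}}$ be the same supremum over exchangeable data. For $0<\delta<1$, let $J_{\alpha}(\delta)$ be the unique solution $J>e\lambda$ of
\begin{align}\label{eqn:J}
\left( \frac{e\lambda}{J} \right)^{J} = \delta.
\end{align}
By Stirling's formula, $J_{\alpha}(\delta)$ is within $O(1)$ of the upper $\delta$-quantile of the Poisson distribution with mean $\lambda$. As $\delta \to 0$, it is asymptotic to $\log(1/\delta)/\log\log(1/\delta)$.

\begin{thm}[Cross-validated CPP: worst-case erosion]\label{thm:main}
For each $0<\alpha<1$ there is a constant $C$ with the following property. Let $(\Delta,\delta)$ be either of the pairs
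\begin{align*}
\left( \Delta_{\mathrm{iid}},\ \max\{B^{-1/2},\sqrt{\rho}\} \right), \qquad \left( \Delta_{\mathrm{ex}},\ \max\{B^{-1/2},\rho\} \right).
\end{align*}
If $\delta \le 1/C$ and $m \ge \log^{2}(1/\rho)$, then
\begin{align*}
\left| \Delta - (1-\alpha)\,\rho\,J_{\alpha}(\delta) \right| \le C\rho.
\end{align*}
The upper bound on $\Delta$ holds without the condition on $m$.
\end{thm}

This implies (\ref{eqn:headline}). The number $\delta$ is the accuracy with which an adversary can anticipate where the threshold will fall, as section \ref{sec:learner} explains.

\begin{rmk}[Restoring validity]
By Theorem \ref{thm:finite}, running Algorithm \ref{algo:cv} at level $\alpha-\varepsilon(\rho)$, when this is positive, gives coverage at least $1-\alpha$. Conversely, take $B=\infty$ and the conditions of Theorem \ref{thm:main}. Inequality (\ref{eqn:lower_near}) in the proof shows that no reduction of the level by less than $\rho(\beta J_{\alpha}(\delta)-C)$ does so for all algorithms.\hfill$\blacksquare$
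\end{rmk}

\subsection{Other prediction targets}

\paragraph{Two-sided intervals}

Negating the loss turns an upper bound into a lower bound. Using level $\alpha/2$ at each end gives the cross-validated analogue of the interval in \cite{holland}, with coverage at least $1-\alpha-2\varepsilon(\rho)$. Theorem \ref{thm:main} gives the worst case for each endpoint.

\paragraph{General scores}

The upper bounds use only that a run is a measurable function of $k$ points and a seed. They therefore apply to differences between two algorithms, and to losses averaged over a test sample, with $k$ counting both training and test points. They apply to the $Z$-modulated scores of \cite{holland} when the auxiliary regression is fitted on separate data. Beyond learning, they bound the level error of any test that calibrates a statistic of a batch of $k$ points by subsampling from a reference sample of size $n$.

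\section{Illustrative examples}\label{sec:examples}

\subsection{The guarantee at 90\% confidence}

Take $\alpha=0.1$ and $B=\infty$. Evaluating (\ref{eqn:level}) gives the following lower bounds on coverage, valid for all algorithms and all exchangeable data.
\begin{center}
\begin{tabular}{l|ccc}
$\rho$ & $10^{-2}$ & $10^{-3}$ & $10^{-4}$\\
\hline
choice of $x$ & $2.7$ & $3.3$ & $4$\\
guaranteed coverage & $0.871$ & $0.8966$ & $0.8996$
\end{tabular}
\end{center}
Averaging of p-values never certifies more than $0.8$.

\subsection{A worst-case learner}\label{sec:learner}

Suppose that a fraction of about $\lambda/m$ of the points are \emph{marked}; one may think of corrupted records. Let $X$ be the number of marked training points, let $\xi$ be a uniform seed on $(0,1)$, and fix an integer $r \ge 2$. Consider the learner that outputs the constant prediction
\begin{align}\label{eqn:learner}
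\xi + \begin{cases} 0, & X=0,\\ 1, & X=r,\\ 2, & \text{otherwise}. \end{cases}
\end{align}
With responses equal to zero and the absolute error, (\ref{eqn:learner}) is also its loss. Call the three kinds of run \emph{low}, \emph{middle} and \emph{high}.

Here is the idea behind the lower bound. The count $X$ is nearly Poisson with mean $\lambda$, so low runs have probability about $\beta$, and the threshold can be made to fall among the middle runs. If the fresh run is a middle run, it holds $r$ marked points that the observed sample lacks. Each of them raises the observed share of low runs by about $\beta\rho$ relative to the pooled share. Near the threshold, the observed rank is therefore too small by about $\beta\rho r$.

This works as long as the middle runs are frequent enough to contain the threshold. The threshold fluctuates by $B^{-1/2}$ because of Monte Carlo error. With iid data it also fluctuates by $\sqrt{\rho}$, because the number of marks is random. With exchangeable data that number can be fixed, leaving only a rounding error of order $\rho$. So we need $\prr\{X=r\} \gtrsim \delta$, which allows $r \approx J_{\alpha}(\delta)$.

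Replacing one training point changes the output of this learner with probability $O(1/m)$, so stability in that sense does not improve the worst case. The training sets with $X \ge 1$ form a union of stars, a family that is also central to extremal problems on Kneser graphs \cite{cefl}.

\section{Future directions}\label{sec:future}

Our results concern large $n/m$. The exact worst case at a fixed ratio, including the usual few-fold regime where $m$ is close to $n$, remains open. For finite $B$ we used independent splits with one test point each. We do not know whether near-linear erosion holds for every design that uses each point in at most a fraction $\rho$ of the runs. Finally, the learner of section \ref{sec:learner} has a loss that is not monotone in the amount of corruption, and it would be useful to identify natural classes of algorithms for which the logarithm disappears.

\appendix

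\section{Additional proofs}\label{sec:proofs}

\subsection{The deletion inequality}

\begin{lem}\label{lem:scalar}
For all $\theta \ge 0$ and $a \ge 0$, we have $e^{\theta(1-a)}-1-\theta(1-a) \le e^{\theta}(a\log a-a+1)$.
\end{lem}
\begin{proof}
We must show that
\begin{align*}
H(a) = a\log a-a+1-e^{-\theta a}+e^{-\theta}(1+\theta-\theta a)
\end{align*}
is non-negative. We have $H(1)=H'(1)=0$ and $aH''(a)=1-\theta^{2}ae^{-\theta a}$. If $\theta \le e$, then $H$ is convex and we are done.

Otherwise, since $\theta^{2}e^{-\theta}<1$, there are $a_{1}<1/\theta<a_{2}<1$ such that $H$ is concave on $[a_{1},a_{2}]$ and convex on either side. Then $H \ge 0$ on $[a_{2},\infty)$, and by concavity it suffices to treat $a \le a_{1}$. There, $t=\theta a \le 1$ and $\theta^{2}ae^{-t} \le 1$, so
\begin{align*}
e^{-t}-1+t = e^{-t}\sum_{i \ge 2}\frac{(i-1)t^{i}}{i!} \le t^{2}e^{-t} \le a.
\end{align*}
Hence $H(a) \ge a\log a-a+(\theta-1)a+\theta e^{-\theta}$. The minimum of the right-hand side over $a$ is $(\theta-e)e^{-\theta}>0$.
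\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deletion}]
Put $\kappa=e^{\rho q}$. If $q \le \kappa$, then (\ref{eqn:moment}) follows from $Kg \le 1$, so assume $q>\kappa$. Delete the elements of $S$ one at a time, in random order. Let $M_{i}$ be the mean of $g$ over the $k$-subsets that remain after $i$ deletions, so that $M_{0}=\mu$ and $M_{k}=Kg(S)$.

Fix $i<k$ and condition on the remaining set $W$, which has at least $n+1$ elements. Write $M=M_{i}$ and suppose $M>0$. For $s \in W$, let $Ma(s)$ be the mean of $g$ over the $k$-subsets of $W$ containing $s$. The next deleted element $s$ is uniform on $W$, so $\exx a(s)=1$, and
\begin{align}\label{eqn:step}
M_{i+1} = M\left( 1+\rho_{W}(1-a(s)) \right), \qquad \rho_{W}=\frac{k}{|W|-k} \le \rho.
\end{align}

Let $T$ be a uniform $k$-subset of $W$, and let $T'$ be a $k$-subset of $W$ drawn with probability proportional to $g$. The law of $T'$ has density at most $1/M$ with respect to that of $T$, and $\prr\{u \in T'\}=ka(u)/|W|$. By Jensen's inequality,
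\begin{align}\label{eqn:entropy}
k\exx[a(s)\log a(s)] = \exx\log\prod_{u \in T'}a(u) \le \log\left( \frac{1}{M}\exx\prod_{u \in T}a(u) \right) \le \log\frac{1}{M}.
\end{align}
The last step is Maclaurin's inequality, $\exx\prod_{u \in T}a(u) \le (\exx a(s))^{k}$.

Now let $0<p \le q$ and $\theta=p\rho_{W}$, so that $e^{\theta} \le \kappa$. Combining (\ref{eqn:step}), Lemma \ref{lem:scalar} and (\ref{eqn:entropy}),
\begin{align*}
\exx[M_{i+1}^{p} \mid W] \le M^{p}\exx e^{\theta(1-a(s))} \le M^{p}\left( 1+\frac{\kappa}{k}\log\frac{1}{M} \right) \le M^{p-\kappa/k}.
\end{align*}
For $p>\kappa/k$, the final bound also holds when $M=0$, since then $M_{i+1}=0$. Applying it $k$ times, starting from $p=q$, gives $\exx M_{k}^{q} \le \mu^{q-\kappa}$. This is (\ref{eqn:moment}).

Inequality (\ref{eqn:tail_mult}) is trivial if $\mu=1$ or $x \le \log(1/\mu)$. Otherwise it follows from Markov's inequality with $e^{\rho q}=x/\log(1/\mu)$.

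For (\ref{eqn:tail_add}), put $y=\rho^{-1}\log(\nu/\mu)$. Then $y \ge x/\nu \ge x$ and $\log(1/\mu)=\log(1/\nu)+\rho y$. By (\ref{eqn:tail_mult}), the probability is at most $(e\nu\log(1/\nu)/x+e\rho)^{y}$. If the base is at most $1$ we may replace $y$ by $x$, and otherwise there is nothing to prove. Finally, $e\nu\log(1/\nu) \le 1$.
\end{proof}

\subsection{Finite-sample guarantees}

From here on, the losses are diffuse and $\ell=\log(1/\rho)$. Applying (\ref{eqn:tail_add}) to $1-f_{v}$ and to $f_{v}$ shows that, for either sign,
\begin{align}\label{eqn:Dtail}
\prr\{\pm D(v) \ge \rho x \mid \FF\} \le (1/x+e\rho)^{x}.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The case $\alpha_{B}=0$ is trivial. Fix $0<a<1$. If $V>v$ and $U \le a$, then $Kf_{v}(S) \le a$ by monotonicity. Hence
\begin{align}\label{eqn:split}
\prr\{U \le a\} \le v+\prr\{K(1-f_{v})(S) \ge 1-a\}.
\end{align}
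Taking $v=a+\rho x$ and using (\ref{eqn:Dtail}) gives $\prr\{U \le a\} \le a+\varepsilon(\rho)$. Similarly, with $v=a-\rho x$, the events $V \le v$ and $U \ge a$ together force $-D(v) \ge \rho x$, so $\prr\{U<a\} \ge a-\varepsilon(\rho)$. In both cases the bound for a given $x$ is trivial if $v \notin (0,1)$. Averaging over $a=A$ and using Lemma \ref{lem:rank} proves the first two claims.

Next, take $1-v=(1-a)e^{-\rho x}$ in (\ref{eqn:split}) and use (\ref{eqn:tail_mult}). This gives
\begin{align}\label{eqn:level_a}
\prr\{U \le a\} \le 1-(1-a)e^{-\rho x}+\left( \frac{e}{x}\log\frac{1}{1-a}+e\rho \right)^{x},
\end{align}
and $a=\alpha$ yields (\ref{eqn:level}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
By enlarging $C$ we may assume that $\rho$ is small. It suffices to show that $\prr\{U \le a\} \le (1+C\ell^{-1/2})(a+\rho)$ for all $a$, and to average over $a=A$. For $a \ge \rho\ell^{2}$, this follows from $\varepsilon(\rho) \le 2\rho\ell$. For $a<\rho\ell^{2}$, use (\ref{eqn:level_a}) with $x=1+\ell^{-1/2}$ to get
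\begin{align*}
\prr\{U \le a\} \le a+\rho x+(C\rho\ell^{2})^{x} \le a+\rho+\rho\ell^{-1/2}+C\rho\ell^{2}e^{-\sqrt{\ell}/2},
\end{align*}
which is enough.
\end{proof}

\subsection{Two facts about U-statistics}

In this sub-section the data are iid and $\rho \le 1/2$. Let $\phi$ be a symmetric kernel of order $k$ with values in $[0,1]$. Let $\Phi_{n}$ and $\Phi_{N}$ be its U-statistics on the first $n$ and on all $N$ points. Put
\begin{align*}
\gamma(z)=\exx\phi(z,Z_{2},\ldots,Z_{k})-\exx\phi, \qquad \sigma^{2}=k\exx\gamma(Z_{1})^{2}.
\end{align*}
We use the Hoeffding decomposition \cite{hoeffding48,es} in the following form. The variable $\Phi_{n}-\exx\phi$ is a sum of orthogonal components of orders $d=1,\ldots,k$, the first being $(k/n)\sum_{i \le n}\gamma(Z_{i})$. The $d$th component has variance $\omega_{d}\binom{k}{d}/\binom{n}{d} \le \omega_{d}(k/n)^{d}$. Here the $\omega_{d} \ge 0$ do not depend on $n$, $\omega_{1}=\sigma^{2}$, and $\sum_{d}\omega_{d}=\var\phi \le 1/4$. Also, if $X$ has components $X_{d}$ and $X^{(i)}$ is obtained from $X$ by resampling $Z_{i}$, then $\sum_{i}\exx(X-X^{(i)})^{2}=2\sum_{d}d\var X_{d}$.

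\begin{lem}[Linearization]\label{lem:linear}
Let $Y=(k/N)\sum_{i>n}\gamma(Z_{i})$. Then $\exx(\Phi_{N}-\Phi_{n}-Y)^{2} \le \rho^{3}$.
\end{lem}
\begin{proof}
We have $\exx[\Phi_{n} \mid \FF]=\Phi_{N}$, and $\exx[\Phi_{N}-\Phi_{n} \mid Z_{i}]=(k/N)\gamma(Z_{i})$ for $i>n$. The left-hand side therefore equals $\var\Phi_{n}-\var\Phi_{N}-\exx Y^{2}$. The terms of order one contribute
\begin{align*}
\sigma^{2}\left( \frac{k}{n}-\frac{k}{N}-\frac{k^{2}}{N^{2}} \right)=\frac{\sigma^{2}k^{3}}{nN^{2}} \le \sigma^{2}\rho^{3}.
\end{align*}
Since $1-\binom{n}{d}/\binom{N}{d} \le dk/N$, order $d \ge 2$ contributes at most $\omega_{d}\,d\rho^{d+1} \le 2\omega_{d}\rho^{3}$. Now sum over $d$.
\end{proof}

The next proof follows the concentration-inequality approach of Stein's method; compare \cite{cs}.

\begin{lem}[Anti-concentration]\label{lem:anti}
Let $\rho_{0}=k/n$ and $\sigma>0$. For every bounded interval $I$,
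\begin{align*}
\prr\{\Phi_{n} \in I\} \le \frac{2|I|+4\rho_{0}}{\sigma\sqrt{\rho_{0}}}+\frac{3\rho_{0}}{\sigma^{2}}.
\end{align*}
\end{lem}
\begin{proof}
Write $\Phi=\Phi_{n}$, and let $\Gamma$ be its first-order component, so that $\exx\Gamma^{2}=\rho_{0}\sigma^{2}$. Put $a_{i}=\Gamma-\Gamma^{(i)}$ and $b_{i}=\Phi-\Phi^{(i)}-a_{i}$. Then $|a_{i}| \le \rho_{0}$, $|\Phi-\Phi^{(i)}| \le \rho_{0}$, and
\begin{align*}
\sum_{i}\exx b_{i}^{2} \le 2\sum_{d \ge 2}d\,\omega_{d}\rho_{0}^{d} \le \rho_{0}^{2}.
\end{align*}
Let $\chi$ be continuous, with slope $1$ on the $\rho_{0}$-neighborhood of $I$ and slope $0$ elsewhere, centered so that $|\chi| \le |I|/2+\rho_{0}$. Then $\chi(\Phi)-\chi(\Phi^{(i)})=\vartheta_{i}(a_{i}+b_{i})$, where $0 \le \vartheta_{i} \le 1$, and $\vartheta_{i}=1$ when $\Phi \in I$. Put $Q=\sum_{i}a_{i}^{2}$. Exchanging $Z_{i}$ with its copy, and then using $a(a+b) \ge (a^{2}-b^{2})/2$, we obtain
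\begin{align*}
\exx[\Gamma\chi(\Phi)] = \frac{1}{2}\sum_{i}\exx[\vartheta_{i}a_{i}(a_{i}+b_{i})] \ge \frac{1}{4}\exx[Q\,\mathbf{1}\{\Phi \in I\}]-\frac{\rho_{0}^{2}}{4}.
\end{align*}
The left-hand side is at most $(|I|/2+\rho_{0})\sigma\sqrt{\rho_{0}}$. Moreover, $Q$ is a sum of independent terms, with $\exx Q=2\rho_{0}\sigma^{2}$ and $\var Q \le 2\rho_{0}^{3}\sigma^{2}$. Chebyshev's inequality gives $\prr\{Q<\rho_{0}\sigma^{2}\} \le 2\rho_{0}/\sigma^{2}$. The claim follows from
\begin{align*}
\prr\{\Phi \in I\} \le \frac{\exx[Q\,\mathbf{1}\{\Phi \in I\}]}{\rho_{0}\sigma^{2}}+\prr\{Q<\rho_{0}\sigma^{2}\}. &\qedhere
\end{align*}
\end{proof}

\subsection{The worst case}

Below, $c$ and $C$ denote positive constants depending only on $\alpha$, and $\delta$ is small in terms of $\alpha$. In particular, $\rho$ and $1/B$ are small. Write $\Lambda=\log(1/\delta) \le \ell$ and $J=J_{\alpha}(\delta)$. Recall that $J \sim \Lambda/\log\Lambda$, so that $J \le \Lambda$.

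We record three estimates. First, (\ref{eqn:Dtail}) implies
\begin{align}\label{eqn:crude}
\exx[\,|D(v)| \mid \FF] \le C\rho, \qquad \prr\{|D(v)| \ge \rho\ell \mid \FF\} \le \rho^{4}, \qquad \prr\{\|D\|>2\rho\ell\} \le \rho^{2},
\end{align}
where $\|D\|=\sup_{v}|D(v)|$. The last bound follows from a union bound over a grid of mesh at most $\rho$, since by monotonicity
\begin{align}\label{eqn:grid}
D(v_{2})-\rho \le D(v) \le D(v_{1})+\rho \qquad \text{whenever } v_{1} \le v \le v_{2} \le v_{1}+\rho.
\end{align}

Second, for finite $B$ we have $\prr\{A \le a\}=\prr\{\mathrm{Bin}(B,a) \ge j\}$, and the density of $A$ is $\psi(a)=B\prr\{\mathrm{Bin}(B-1,a)=j-1\}$. Stirling's formula and Hoeffding's inequality give
\begin{align}\label{eqn:beta}
\psi \le C\sqrt{B}, \qquad \prr\{|A-\alpha|>u\} \le 2e^{-Bu^{2}/2} \quad \text{for } u \ge 2/B.
\end{align}

Third, if $v$ is $\FF$-measurable, then on the event $|v-\alpha| \le 1/J$ we have, for all $s \ge 0$,
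\begin{align}\label{eqn:local}
\prr\{D(v)>\rho(\beta J+2+s) \mid \FF\} \le C\delta\,(\lambda/J)^{s}.
\end{align}
To see this, let $g=1-f_{v}$ and $\mu=1-v$, so that $D(v)=Kg(S)-\mu$. Since $\mu J \le \beta J+1$ and $\rho J^{2} \le 1$, we have $\mu e^{\rho J} \le \mu+\rho(\beta J+2)$. On the event in (\ref{eqn:local}), therefore, $\mu e^{\rho J}+\rho s<Kg(S) \le 1$. The logarithm has slope at least $1$ on $(0,1]$, so $Kg(S) \ge \mu e^{\rho(J+s)}$. Markov's inequality and (\ref{eqn:moment}), with $e^{\rho q}=J/\lambda$, bound the probability by
\begin{align*}
(\lambda/J)^{J+s}\exp\left( J\lambda^{-1}\log(1/\mu) \right).
\end{align*}
As $\log(1/\mu) \le \lambda+C/J$, inequality (\ref{eqn:local}) follows from (\ref{eqn:J}).

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bound]
We show that $\prr\{U \le A\} \le \alpha_{B}+\beta\rho J+C\rho$.

\medskip\noindent\textit{Step 1: few splits.}
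Suppose $B \le \rho^{-1/3}$. Then $\delta=B^{-1/2}$ in both data models. Apply Taylor's theorem to $u \mapsto \prr\{A \ge u\}$ at $u=V$. Since $|\psi'| \le B^{2}$ and $V$ is uniform,
\begin{align}\label{eqn:taylor}
\prr\{U \le A\}-\alpha_{B} \le \exx[\psi(V)D(V)]+B^{2}\exx\|D\|^{2}.
\end{align}
By (\ref{eqn:crude}), the last term is at most $C\rho^{4/3}\ell^{2} \le C\rho$. For the rest of this step we condition on $\FF$.

Let $V'=G_{N}(L_{1})$. The variables $V$ and $V'$ come from a uniformly random pair of disjoint $k$-sets, so they are exchangeable, and they are almost surely distinct. Define
\begin{align*}
\zeta(v)=\exx[f_{v}(S)D(v)]=v^{2}-\prr\{\max(V,V') \le v\}.
\end{align*}
Since $Kf_{V}(S)=\prr\{V' \le V \mid S,V\}$, we have
\begin{align*}
\exx[\psi(V)D(V)]=\exx[\psi(V)V]-\tfrac{1}{2}\exx\psi(\max(V,V'))=\tfrac{1}{2}\int\psi\,d\zeta.
\end{align*}
The density $\psi$ vanishes at $0$ and $1$, and it is unimodal with mode $v_{\ast}=(j-1)/(B-1)=\alpha+O(1/B)$. Integrating by parts,
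\begin{align}\label{eqn:parts}
\exx[\psi(V)D(V)]=\tfrac{1}{2}\int_{0}^{1}\psi'(v)\left( \zeta(v_{\ast})-\zeta(v) \right)dv.
\end{align}
By unimodality, the integrand equals $|\psi'(v)|(\zeta(v_{2})-\zeta(v_{1}))$, where $v_{1} \le v_{2}$ are $v$ and $v_{\ast}$ in increasing order.

Suppose $|v-\alpha| \le 1/J$. The function $f_{v_{2}}-f_{v_{1}}$ takes values in $[0,1]$ and has mean $v_{2}-v_{1}$. Using the symmetry of $K$, and then integrating (\ref{eqn:local}) over $s$,
\begin{align*}
\zeta(v_{2})-\zeta(v_{1}) &= \exx\left[ (f_{v_{2}}-f_{v_{1}})(S)\,(D(v_{1})+D(v_{2})) \right]\\
&\le 2\rho(\beta J+2)(v_{2}-v_{1})+C\rho\delta.
\end{align*}
Now $\int|\psi'(v)||v-v_{\ast}|\,dv=\int\psi=1$, and $\int|\psi'|=2\psi(v_{\ast}) \le C/\delta$. These $v$ thus contribute at most $\beta\rho J+C\rho$ to (\ref{eqn:parts}).

For the remaining $v$, use $|\zeta| \le C\rho$, which follows from (\ref{eqn:crude}). The integral of $|\psi'|$ over these $v$ is $\psi(\alpha-1/J)+\psi(\alpha+1/J) \le 2Be^{-cB/J^{2}} \le C$, because $J \le \log B$. Their contribution is at most $C\rho$. Together with (\ref{eqn:taylor}), this settles the case of few splits.

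\medskip\noindent\textit{Step 2: many splits.}
Suppose $\rho^{-1/3}<B \le \infty$. Then $\ell/6 \le \Lambda \le \ell$. Put $w=\rho^{1/7}$. For $|v-\alpha| \le 2w$ with $v \ne \alpha$, apply the first bound in (\ref{eqn:tail_add}) with $x=16$ to $g=|f_{v}-f_{\alpha}|$ and to $1-g$. In each case the event is empty or $\nu\log(1/\nu) \le Cw\ell$, which makes the base at most $\rho^{1/8}$. Hence $\prr\{|D(v)-D(\alpha)| \ge 16\rho\} \le 2\rho^{2}$. By a union bound and (\ref{eqn:crude})--(\ref{eqn:beta}), the following all hold with probability at least $1-C\rho$:
\begin{align}\label{eqn:good}
\sup_{|v-\alpha| \le 2w}|D(v)-D(\alpha)| \le 17\rho, \qquad \|D\| \le 2\rho\ell, \qquad |A-\alpha| \le w.
\end{align}
Put $y=\beta J+42$. Let $\BB$ be the event that (\ref{eqn:good}) holds, $U \le A$, and $V>A+\rho y$. Then
\begin{align*}
\prr\{U \le A\} \le \alpha_{B}+\rho y+\prr(\BB)+C\rho,
\end{align*}
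so it remains to prove that $\prr(\BB) \le C\rho$.

On $\BB$ we have $A<V \le A+2\rho\ell$ and $D(V)>\rho y$. It follows that
\begin{align}\label{eqn:onB}
|V-\alpha| \le 2w, \qquad A-2\rho\ell \le U \le A, \qquad \inf_{|v-\alpha| \le 2w}D(v)>\rho(y-34).
\end{align}
On the other hand, (\ref{eqn:local}) with $s=4$ shows that for $\FF$-measurable $v$ with $|v-\alpha| \le 2w$,
\begin{align}\label{eqn:rare}
\prr\{D(v)>\rho(y-36) \mid \FF\} \le C\delta/\ell^{2}.
\end{align}
Take $v=\alpha$, and use the independence of $A$ together with (\ref{eqn:beta}). This gives
\begin{align*}
\prr(\BB) \le C\delta\ell^{-2}\min\{1,\ \rho\ell\sqrt{B}\},
\end{align*}
which is at most $C\rho$ when $\delta=\rho$ or $\delta=B^{-1/2}$.

\medskip\noindent\textit{Step 3: iid data with $\delta=\sqrt{\rho}$.}
This is the only case left. Here the sampling noise in $G_{n}$ takes over the role of the noise in $A$. Each $G_{n}(t)$ is a U-statistic whose kernel is the probability that a run on $k$ given points, in random order, has loss above $t$. Let $\gamma_{t}$ and $\sigma_{t}$ correspond to this kernel. Let $G(t)=\prr\{L_{0}>t\}$, and fix $t_{0}$ with $G(t_{0})=\alpha$.

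Hoeffding's inequality for U-statistics \cite{hoeffding63} states that
\begin{align*}
\prr\{|G_{N}(t)-G(t)| \ge w\} \le 2e^{-2\lfloor N/k \rfloor w^{2}},
\end{align*}
and this is at most $\rho$. Apply it at $t_{0}$ and at two points where $G=\alpha \pm 3w$. Outside an event of probability $3\rho$, the number $v_{0}=G_{N}(t_{0})$ is within $w$ of $\alpha$, and $|V-\alpha| \le 2w$ implies $|G(L_{0})-\alpha| \le 3w$.

Let $Y=(k/N)\sum_{i>n}\gamma_{t_{0}}(Z_{i})$. Since $D(v_{0})=G_{N}(t_{0})-G_{n}(t_{0})$, Lemma \ref{lem:linear} gives $\prr\{|D(v_{0})-Y|>\rho\} \le \rho$. Define
\begin{align*}
\mathcal{E}=\{Y>\rho(y-35),\ |G(L_{0})-\alpha| \le 3w\},
\end{align*}
an event that depends only on the fresh run. By (\ref{eqn:onB}) and (\ref{eqn:rare}),
\begin{align}\label{eqn:decouple}
\prr(\BB) \le \prr\left( \mathcal{E} \cap \{A-2\rho\ell \le G_{n}(L_{0}) \le A\} \right)+C\rho, \qquad \prr(\mathcal{E}) \le C\sqrt{\rho}/\ell^{2}.
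\end{align}

Suppose first that $\sigma_{t_{0}} \ge 1/\ell$. The quantity $\sigma$ is a seminorm of the kernel, bounded by its standard deviation. So $|G(t)-\alpha| \le 3w$ implies $\sigma_{t} \ge 1/\ell-\sqrt{3w} \ge 1/(2\ell)$. Condition on the fresh points, $L_{0}$ and $A$, which are jointly independent of the observed data. On $\mathcal{E}$, Lemma \ref{lem:anti} bounds the conditional probability of $\{A-2\rho\ell \le G_{n}(L_{0}) \le A\}$ by $C\sqrt{\rho}\,\ell^{2}$. Then (\ref{eqn:decouple}) gives $\prr(\BB) \le C\rho$.

Suppose instead that $\sigma_{t_{0}}<1/\ell$. On $\mathcal{E}$ we have $\sum_{i>n}\gamma_{t_{0}}(Z_{i})>\beta J$. The summands are independent, centered and at most $\beta$, and their total variance is $\sigma_{t_{0}}^{2}$. Bennett's inequality \cite{bennett} gives
\begin{align*}
\prr(\mathcal{E}) \le \left( \frac{e\sigma_{t_{0}}^{2}}{\beta^{2}J} \right)^{J} \le \left( \frac{C}{\ell^{2}J} \right)^{J}.
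\end{align*}
Since $J \sim \ell/(2\log\ell)$, the right-hand side is $\rho^{3/2+o(1)}$. Again $\prr(\BB) \le C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bound]
We use the learner (\ref{eqn:learner}) with $r=\lfloor J \rfloor-3$. The derivative of $x \mapsto x\log(e\lambda/x)$ is $-\log(x/\lambda)$, so (\ref{eqn:J}) and Stirling's formula give
\begin{align}\label{eqn:r}
\delta\Lambda^{2} \le \lambda^{r}/r! \le \delta\Lambda^{4}.
\end{align}
Put $\eta=\delta\Lambda$. Since $u\log(1/u)$ is increasing near zero, $\eta \ge \rho\ell$ in both data models, and $\eta \ge \sqrt{\rho}\,\ell/2$ in the iid model.

\medskip\noindent\textit{Step 1: the data.}
Let $R$ be the number of marks among the $N$ points. Call $R$ \emph{good} if
\begin{align*}
\beta-5\eta \le (1-R/N)^{m} \le \beta-3\eta.
\end{align*}
A unit change in $R$ changes the middle term by at most $m/N \le \rho \le \eta$, so good values exist. In the exchangeable model, fix a good $R$ and mark a uniformly random $R$-subset. In the iid model, mark each point with probability $\theta$, where $(1-\theta)^{m}=\beta-4\eta$. Then $N\theta \le C/\rho$, and $R$ is good unless $|R-N\theta|>\eta/\rho$. By Bernstein's inequality, the latter has probability at most $2e^{-c\eta^{2}/\rho} \le \rho$. It therefore suffices to work conditionally on a good $R$. The data remain exchangeable, and $mR/N=\lambda+O(\eta+1/m)$. In particular, $R$ is of order $1/\rho$.

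\medskip\noindent\textit{Step 2: pooled ranks.}
Write $(x)_{r}$ for the falling factorial. The pooled shares of low and middle runs are
\begin{align}\label{eqn:shares}
p_{0}=\prod_{s=0}^{m-1}\left( 1-\frac{R}{N-s} \right), \qquad
p_{r}=\binom{m}{r}\frac{(R)_{r}}{(N-m+r)_{r}}\prod_{s=0}^{m-r-1}\left( 1-\frac{R}{N-s} \right).
\end{align}
We have $0 \le (1-R/N)^{m}-p_{0} \le C\rho$, so $\beta-6\eta \le p_{0} \le \beta-3\eta$. The last product in (\ref{eqn:shares}) lies in $[p_{0},1]$. Also $r^{2} \le \min\{m,R\}$ and $r(\eta+\rho) \le 1$. Hence $p_{r}$ is within a constant factor of $\lambda^{r}/r!$, and (\ref{eqn:r}) gives $p_{r} \ge 8\eta$ and $r^{2}p_{r} \le 1$.

High, middle and low runs have pooled ranks in $[0,v_{1}]$, $[v_{1},v_{2}]$ and $[v_{2},1]$ respectively, where
\begin{align*}
\alpha/2 \le v_{1}=1-p_{0}-p_{r} \le \alpha-2\eta, \qquad v_{2}=1-p_{0} \ge \alpha+3\eta.
\end{align*}

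\medskip\noindent\textit{Step 3: the observed rank of a middle run.}
Suppose the fresh run is a middle run with seed $\xi$. It contains $r' \in \{r,r+1\}$ marks, counting its test point. The observed shares $\widehat{p}_{0}$ and $\widehat{p}_{r}$ are given by (\ref{eqn:shares}) with $(n,R-r')$ in place of $(N,R)$. For $0 \le s<m$,
\begin{align*}
\frac{1-(R-r')/(n-s)}{1-R/(N-s)}=1+\frac{r'-Rk/(N-s)}{(n-s)(1-R/(N-s))} \ge 1+\frac{r-C}{n} \ge 1.
\end{align*}
It follows that
\begin{align*}
\frac{\widehat{p}_{0}}{p_{0}} \ge 1+\frac{m(r-C)}{n}, \qquad \frac{\widehat{p}_{r}}{p_{r}} \ge \frac{(R-r')_{r}}{(R)_{r}} \ge 1-Cr^{2}\rho.
\end{align*}
Now $V=1-p_{0}-\xi p_{r}$ and $U=1-\widehat{p}_{0}-\xi\widehat{p}_{r}$. Since $p_{0}m/n=\beta\rho(1+O(\eta+1/m))$, we obtain
\begin{align}\label{eqn:shift}
V-U \ge p_{0}\frac{m(r-C)}{n}-Cr^{2}p_{r}\rho \ge \rho y, \qquad \text{where now } y=\beta J-C.
\end{align}
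For small $\delta$, we have $y \ge 1$ and $\rho y \le \eta$.

\medskip\noindent\textit{Step 4: conclusion.}
Let $|a-\alpha| \le \eta$, and suppose $V<a+\rho y$. Then $V<v_{2}$, so the fresh run is middle or high. If it is middle, then $U<a$ by (\ref{eqn:shift}). If it is high, then $U \le v_{1}-D(v_{1})$, which is less than $a$ unless $|D(v_{1})| \ge \eta \ge \rho\ell$. By (\ref{eqn:crude}),
\begin{align}\label{eqn:lower_near}
\prr\{U<a\} \ge a+\rho(y-1) \qquad \text{for } |a-\alpha| \le \eta.
\end{align}
This finishes the case $B=\infty$.

For finite $B$ we also need a bound at the other values of $a$. The function $D$ is piecewise linear, with knots at $v_{1}$ and $v_{2}$, and it vanishes at $0$ and $1$. So $\exx\|D\| \le C\rho$ by (\ref{eqn:crude}). Given the data, $D$ is fixed and $V$ is uniform on an interval of length at least $\eta$. Thus for every $a \in [0,1]$,
\begin{align}\label{eqn:lower_far}
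\prr\{U<a\} \ge a-\prr\{a-\|D\| \le V<a\} \ge a-C\rho/\eta.
\end{align}
Since $B\delta^{2} \ge 1$, (\ref{eqn:beta}) gives $\prr\{|A-\alpha|>\eta\} \le 2e^{-\Lambda^{2}/2} \le \eta$. Averaging (\ref{eqn:lower_near}) and (\ref{eqn:lower_far}) over $a=A$, and using $\eta J \le 1$,
\begin{align*}
\prr\{U<A\} \ge \alpha_{B}+(1-\eta)\rho(y-1)-C\rho \ge \alpha_{B}+\beta\rho J-C\rho.
\end{align*}
Lemma \ref{lem:rank} completes the proof.
\end{proof}

\end{document}
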